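# Incentive Compatibility of Filtered Posterior Sampling via a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the general guarantee of Kalvit, Slivkins and Gur (2024): filtered posterior sampling is Bayesian incentive-compatible once the warm-up data is diverse enough. Subtracting the warm-up residuals of the posterior sample from those of the true model cancels the rewards. This leaves one inequality, which covers all three scenarios of the theorem. The proof is self-contained and uses no estimator, tail bound or self-normalized concentration theorem. It also lowers the required diversity in two of the scenarios.

## 1 Introduction

A platform that learns from its users needs some of them to try uncertain options, while each user wants the option that is best today. In *incentivized exploration*, the platform (the principal) keeps its data private and designs messages that the users (the agents) are willing to follow.

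Kalvit et al. (2024), henceforth KSG, show that a simple policy achieves this after a warm-up: sample a model from the posterior and announce a fixed function of it. Their main theorem allows private types, general messages and correlated priors. Its proof treats three kinds of warm-up data separately:

- **Non-adaptive bandit data**, by least squares and Azuma's inequality.
- **Adaptive bandit data**, by ridge regression and the self-normalized bound of Abbasi-Yadkori et al. (2011).
- **Semi-bandit data**, by coordinate averages and a sub-sampled Azuma inequality.

In each case a tail bound for the estimator is transferred to the posterior sample, converted into a sub-Gaussian bound, and integrated over the event that a given message is sent. Altogether this takes nine lemmas.

**Main contribution.** We replace these lemmas with one. Let $h$ be the posterior sample minus the true model, $V$ the design matrix of the warm-up, and $\sigma$ the noise level. For any guess $Z$ of $h$ made before the game, and any event $B$,
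$$
\mathbb E\big[\|h\|_V^2-\|h-Z\|_V^2 \,\big|\, B\big]\le 8\sigma^2\log\frac1{\mathbb P[B]} .
$$
The proof needs only the tower property and Jensen's inequality. The theorem then follows by choosing $Z$. If $V$ is known in advance, an explicit guess works. Otherwise we guess uniformly at random and condition on the guess being nearly right.

**Additional results.** For semi-bandit data, the sparsity factor disappears from the required diversity. For adaptive data, a product of two logarithmic terms becomes a sum, which saves a factor of the dimension for linear bandits with a uniform prior.

**Organization of the paper.** §2 recalls the model, §3 states the theorem, and §4 records two corollaries. Appendix A contains the entire proof of the theorem, and Appendix B derives the corollaries.

### 1.1 Related work

The study of incentivized exploration began with Kremer et al. (2014) and Che and Hörner (2018). Three papers besides KSG are close to this one.

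- Sellke and Slivkins (2023) prove that Thompson Sampling is incentive-compatible after a warm-up, for independent arms.
- Hu et al. (2022) do the same for combinatorial semi-bandits with independent atoms.
- Sellke (2023) treats linear bandits. KSG's route from an estimator to the posterior sample extends his argument.

Later work addresses collecting the warm-up data (Schiffer and Sellke 2025) and other models of agents' beliefs (Ramalingam et al. 2026, Chakarov et al. 2026). We know of no other proof of KSG's theorem.

Several of our ingredients are borrowed. The opening reduction, and the device of keeping equally many samples of each coordinate, appear in KSG. Swapping the posterior sample with the true model is standard (Russo and Van Roy 2014). Bounding a conditional mean by an exponential moment is Lemma 1 of O'Donoghue and Lattimore (2021); see also Russo and Zou (2015). Randomizing the parameter of an exponential supermartingale is the method of mixtures (de la Peña et al. 2004, Abbasi-Yadkori et al. 2011). A uniform mixture with a volume ratio is used by Blum and Kalai (1999) and, for confidence sequences, by Lee et al. (2024).

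What we add is to apply the supermartingale to the truth and to the sample with opposite signs. The rewards cancel, so no estimator is needed and the three scenarios share one argument.

## 2 Model: Incentivized Exploration

We recall the setting of KSG. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_V^2=v^\top Vv$.

**Game protocol.** A model $u^*\in\mathcal U\subset\mathbb R^d$ is drawn from a known prior, and a sequence of $T$ agent types from a set $\mathcal X$ is fixed. A type $x=(x_1,\dots,x_K)$ lists a feature vector in $\mathbb R^d$ for each arm. In round $t$, the principal sees the public part $\mathtt{pub}(x)$ of the current type and sends a message $M_t\in\mathcal M$, which recommends the arm $\mathtt{menu}(x,M_t)$. The agent picks an arm $A_t$, whose feature vector we denote by $a_t$.

Models have norm at most $C_{\mathcal U}$. Feature vectors have norm at most $C_{\mathcal X}$ and at most $\mathfrak s$ nonzero entries.

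**Feedback and noise.** The reward in round $s$ is $y_s=a_s\cdot r_s$, where $r_s=u^*+\xi_s$. Under *bandit feedback* the principal observes $A_s$ and $y_s$. Under *semi-bandit feedback* she also observes the coordinates of $r_s$ in the support of $a_s$.

Let $\mathcal F_s$ be her information after round $s$. Choices made before round 1 belong to $\mathcal F_0$. The noise is conditionally sub-Gaussian with parameter $R>0$: for every $w$ determined by $(\mathcal F_{s-1},A_s,u^*)$,
$$
\mathbb E\big[e^{w\cdot\xi_s}\,\big|\,\mathcal F_{s-1},A_s,u^*\big]\le e^{R^2\|w\|^2/2}. \tag{1}
$$
This is KSG's general noise assumption, which permits correlation across coordinates and rounds.

**Warm-up and spectral diversity.** The first $T_0$ rounds are exempt from incentives, and their data, including the types, is available to the principal. The warm-up is *non-adaptive* if its arms are chosen before round 1. Its *spectral diversity* is $\lambda_{\min}(\hat\Sigma)$, where $\hat\Sigma=\sum_{s\le T_0}a_sa_s^\top$.

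**Bayesian incentive-compatibility.** A policy is *$\gamma$-BIC* if
$$
\mathbb E\big[(x_i-x_j)\cdot u^*\,\big|\,M_t=m\big]\ge\gamma \tag{2}
$$
for every type sequence, round $t>T_0$, message $m$ of positive probability, and arm $j\ne i$. Here $x$ is the type of agent $t$ and $i=\mathtt{menu}(x,m)$. Earlier agents are taken to follow their recommendations, although the proof never uses this.

**Remark 2.1** (Averaging over the warm-up). The expectation in (2) averages over the warm-up data, which the agent does not see. This is the property that KSG's proof establishes. Their Definition 1 also displays a conditioning on the realized warm-up data $W$, but read that way the theorem would be false.

To see this, let $u^*$ be uniform on $\{\pm1\}$, with two arms of features $\pm1$ and Gaussian noise. The message is the sampled model, and it recommends the arm of the same sign. In round $T_0+1$, given $W$, both messages are possible and the message is independent of $u^*$. The gain from obeying $m$ is then $2m\,\mathbb E[u^*\mid W]$. This is nonpositive for one of the two messages however long the warm-up is, whereas the theorem promises $2-\varepsilon/2$.

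## 3 Filtered Posterior Sampling: Main Result

**The algorithm.** Fix a *semantic map* $Q$ from public types and models to messages, together with its menu. In round $t>T_0$, filtered posterior sampling draws $u_t$ from the conditional law of $u^*$ given $\mathcal F_{t-1}$, and sends $M_t=Q(\mathtt{pub}(x),u_t)$. We use only one property of $u_t$:
$$
\text{given }\mathcal F_{t-1},\text{ the vectors }u_t\text{ and }u^*\text{ have the same law.} \tag{3}
$$

**Primitives.** The guarantee depends on the prior through
$$
\Delta_{i,j}(x,m)=\mathbb E\big[(x_i-x_j)\cdot u^*\,\big|\,Q(\mathtt{pub}(x),u^*)=m\big],
\qquad
\delta=\inf_{x\in\mathcal X}\min_{m\in\mathcal M}\mathbb P\big[Q(\mathtt{pub}(x),u^*)=m\big].
$$

The following is Theorem 1 of KSG, with the universal constant made explicit.

**Theorem 1** (General guarantee). *Let $\delta>0$ and $\varepsilon>0$. Suppose that, almost surely,*
$$
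\lambda_{\min}(\hat\Sigma)\ge \frac{192\,D}{\varepsilon^{2}}\log\frac2\delta
$$
*in one of the following scenarios.*

1. *The warm-up is non-adaptive with bandit feedback, and $D=C_{\mathcal X}^2R^2$.*
2. *The warm-up has bandit feedback, and $D=d\,(RC_{\mathcal X}+C_{\mathcal U})^2\log(C_{\mathcal X}^2T+3)$.*
3. *The warm-up has semi-bandit feedback, all features lie in $\{0,1\}^d$, and $D=\mathfrak sR^2$.*

*Then filtered posterior sampling is $g(\varepsilon)$-BIC, where*
$$
g(\varepsilon)=\inf_{x\in\mathcal X}\ \min_{m\in\mathcal M}\ \min_{j\ne i}\Big(\Delta_{i,j}(x,m)-\frac\varepsilon4\|x_i-x_j\|\Big),\qquad i=\mathtt{menu}(x,m).
$$

The proof is in Appendix A.

**Remark 3.1** (Smaller thresholds). The proof shows that any positive threshold $\lambda\ge16\Gamma/\varepsilon^2$ suffices, where
$$
\Gamma=\begin{cases}
8R^2C_{\mathcal X}^2\log(1/\delta)&\text{in scenario 1,}\\[2pt]
8R^2C_{\mathcal X}^2\big(\log(1/\delta)+d\log(1+C_{\mathcal X}\sqrt{T_0})\big)+4C_{\mathcal U}^2&\text{in scenario 2,}\\[2pt]
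8R^2\log(1/\delta)&\text{in scenario 3.}
\end{cases}
$$
In scenario 3, as in KSG, only the diagonal entries of $\hat\Sigma$ need to reach the threshold. The additive form in scenario 2 matches the confidence radius of Abbasi-Yadkori et al. (2011).

## 4 Filtered Posterior Sampling: Corollaries

In this section types are public and the message is the best arm under $u_t$. The policy is therefore Thompson Sampling.

### 4.1 Combinatorial semi-bandits

Here there is a single type $x$. Its feature vectors are indicators of sets of at most $\mathfrak s$ coordinates, called atoms, and the feedback is semi-bandit.

**Corollary 1.** *Suppose that $\delta$ and $\Delta=\min_{i\ne j}\Delta_{i,j}(x,i)$ are positive. If the warm-up almost surely samples each atom at least $64\,\mathfrak sR^2\Delta^{-2}\log(2/\delta)$ times, then Thompson Sampling is $(\Delta/2)$-BIC.*

Corollary 5 of KSG has $\mathfrak s^2$ in place of $\mathfrak s$.

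### 4.2 Linear bandits with an adaptive warm-up

**Corollary 2.** *Let the prior be uniform on the unit ball. Suppose the feature vectors of each type are unit vectors at pairwise distance at least $\alpha\in(0,1)$. There are universal constants $C,c>0$ such that Thompson Sampling is $(c\alpha^2/d)$-BIC after any bandit warm-up that almost surely satisfies*
$$
\lambda_{\min}(\hat\Sigma)\ge \frac{C\,d^3(R+1)^2}{\alpha^2}\log\frac{T_0+3}{\alpha}.
$$

The corresponding thresholds in Theorem 3.5 of Sellke (2023) and Corollary 6(2) of KSG grow as $d^4$.

## Appendix A: Proof of Theorem 1

### A.1 Main proof

Fix a round $t>T_0$ with type $x$, and a message $m$. Let $\lambda>0$ be the assumed lower bound on the spectral diversity. Put
$$
h=u_t-u^*,\qquad E=\{M_t=m\},\qquad \mu=\mathbb E[h\mid E].
$$

**Reduction.** By (3), $u_t$ is distributed according to the prior. Hence $\mathbb P[E]\ge\delta$ and $\mathbb E[(x_i-x_j)\cdot u_t\mid E]=\Delta_{i,j}(x,m)$, so
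$$
\mathbb E\big[(x_i-x_j)\cdot u^*\,\big|\,E\big]=\Delta_{i,j}(x,m)-(x_i-x_j)\cdot\mu .
$$
It therefore suffices to show that $\|\mu\|\le\varepsilon/4$. We prove $\lambda\|\mu\|^2\le\Gamma$, with $\Gamma$ as in Remark 3.1, and then compare constants.

**The design matrix.** Define a constant $\sigma$ and matrices $P_s$, for $s\le T_0$, as follows.

- *Bandit feedback.* Let $\sigma=RC_{\mathcal X}$ and $P_s=a_sa_s^\top$, so that $P_sr_s=y_sa_s$.
- *Semi-bandit feedback.* Let $\sigma=R$. Coordinate $k$ is observed $\hat\Sigma_{kk}\ge\lambda$ times; keep its first $\lceil\lambda\rceil$ observations. Let $P_s$ be the diagonal projection onto the coordinates kept in round $s$.

In both cases,
$$
P_s\text{ is determined by }A_1,\dots,A_s,\qquad P_sr_s\text{ is observed in round }s,\qquad R^2P_s^2\preceq\sigma^2P_s. \tag{4}
$$
The sum $V=\sum_{s\le T_0}P_s$ equals $\hat\Sigma$ or $\lceil\lambda\rceil I$ respectively, so $V\succeq\lambda I$. Lemma 1 below shows that, for every bounded $\mathcal F_0$-measurable vector $Z$ and every event $B$ of positive probability,
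$$
\mathbb E\big[\|h\|_V^2-\|h-Z\|_V^2\,\big|\,B\big]\le8\sigma^2\log\frac1{\mathbb P[B]}. \tag{5}
$$

**Scenarios 1 and 3: an explicit guess.** Here $V$ is known before round 1, so we may take $Z=\lambda V^{-1}\mu$. Then
$$
\|h\|_V^2-\|h-Z\|_V^2=2\lambda\,\mu\cdot h-\lambda^2\mu^\top V^{-1}\mu\ \ge\ 2\lambda\,\mu\cdot h-\lambda\|\mu\|^2 .
$$
Given $E$, the right side has mean $\lambda\|\mu\|^2$. So (5) with $B=E$ gives $\lambda\|\mu\|^2\le8\sigma^2\log(1/\delta)=\Gamma$.

**Scenario 2: a random guess.** Let $\kappa=C_{\mathcal X}\sqrt{T_0}$ and $\rho=2C_{\mathcal U}/\kappa$. Draw $Z$ independently of the game, uniformly from the ball of radius $2C_{\mathcal U}+\rho$ about the origin. By independence, adding $Z$ to $\mathcal F_0$ preserves (1) and (3).

Let $G=\{\|h-Z\|\le\rho\}$. Since $\|h\|\le2C_{\mathcal U}$, the ball of radius $\rho$ about $h$ lies inside the ball from which $Z$ is drawn. Whatever happens in the game, $G$ therefore has probability
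$$
\Big(\frac{\rho}{2C_{\mathcal U}+\rho}\Big)^d=(1+\kappa)^{-d}.
$$
Thus $G$ is independent of the game, so $\mathbb E[h\mid E\cap G]=\mu$ and $\mathbb P[E\cap G]\ge\delta(1+\kappa)^{-d}$.

Since $V\preceq\kappa^2I$, on $G$ we have $\|h-Z\|_V^2\le\kappa^2\rho^2=4C_{\mathcal U}^2$. Jensen's inequality and (5) with $B=E\cap G$ give
$$
\lambda\|\mu\|^2\le\mathbb E\big[\|h\|_V^2\,\big|\,E\cap G\big]\le4C_{\mathcal U}^2+8\sigma^2\Big(\log\frac1\delta+d\log(1+\kappa)\Big)=\Gamma .
$$

**Constants.** We have shown that $\|\mu\|\le\varepsilon/4$ whenever $\lambda\ge16\Gamma/\varepsilon^2$. It remains to check that $\Gamma\le12D\log(2/\delta)$. This is immediate in scenario 1, and in scenario 3 because $\mathfrak s\ge1$. In scenario 2, the number $\ell=d\log(C_{\mathcal X}^2T+3)$ is at least $1$ and at least $d\log(1+\kappa)$. Hence
$$
\Gamma\le8(\sigma+C_{\mathcal U})^2\Big(\ell+\log\frac1\delta\Big)\le8D\Big(1+\log\frac1\delta\Big)\le12D\log\frac2\delta. \qquad\blacksquare
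$$

### A.2 Auxiliary result used in the main proof

**Lemma 1.** *If the symmetric matrices $P_s$ satisfy (4), then (5) holds for every bounded $\mathcal F_0$-measurable $Z$ and every event $B$ with $\mathbb P[B]>0$.*

*Proof.* For $u\in\mathbb R^d$, define
$$
S(u)=\sum_{s\le T_0}P_s(r_s-u),\qquad L_\pm(u)=\frac{\pm4\,Z\cdot S(u)-\|Z\|_V^2}{8\sigma^2}.
$$
The rewards cancel in the difference $S(u^*)-S(u_t)=Vh$. Therefore
$$
L_+(u^*)+L_-(u_t)=\frac{2Z^\top Vh-\|Z\|_V^2}{4\sigma^2}=\frac{\|h\|_V^2-\|h-Z\|_V^2}{4\sigma^2}. \tag{6}
$$

Put $w_s=\pm P_sZ/(2\sigma^2)$. By (4), $R^2\|w_s\|^2/2\le Z^\top P_sZ/(8\sigma^2)$, so
$$
e^{L_\pm(u^*)}\le\prod_{s\le T_0}\exp\Big(w_s\cdot\xi_s-\tfrac12R^2\|w_s\|^2\Big).
$$
By (1), factor $s$ has mean at most $1$ given $(\mathcal F_{s-1},A_s,u^*)$. It is also determined by $(\mathcal F_s,u^*)$, because $P_s\xi_s=P_sr_s-P_su^*$. The tower property gives $\mathbb E\,e^{L_\pm(u^*)}\le1$. The function $L_-(\cdot)$ is determined by $\mathcal F_{t-1}$, so (3) gives $\mathbb E\,e^{L_-(u_t)}\le1$ as well.

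Finally, if $L$ is integrable and $\mathbb E\,e^L\le1$, Jensen's inequality gives
$$
\mathbb E[L\mid B]\le\log\mathbb E[e^L\mid B]\le\log\frac1{\mathbb P[B]}.
$$
Applying this to the two terms on the left of (6) and adding proves (5). $\blacksquare$

## Appendix B: Proofs of corollaries

### B.1 Proof of Corollary 1

We have $\|x_i-x_j\|\le\sqrt{2\mathfrak s}$, so the choice $\varepsilon=\Delta\sqrt{2/\mathfrak s}$ gives $g(\varepsilon)\ge\Delta/2$. In scenario 3, $16\Gamma/\varepsilon^2=64\,\mathfrak sR^2\Delta^{-2}\log(1/\delta)$. The diagonal entries of $\hat\Sigma$ are the sample counts, so Remark 3.1 applies. $\blacksquare$

### B.2 Proof of Corollary 2

Corollary 3.3 of Sellke (2023), applied to the unit ball, states that under these hypotheses
$$
\delta\ge(\alpha/4)^d\qquad\text{and}\qquad\Delta_{i,j}(x,i)\ge c_0\,\alpha\|x_i-x_j\|/d
$$
for a universal constant $c_0>0$. The choice $\varepsilon=2c_0\alpha/d$ then gives $g(\varepsilon)\ge c_0\alpha^2/(2d)$. In scenario 2 with $C_{\mathcal X}=C_{\mathcal U}=1$,
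$$
\Gamma\le8R^2d\log\frac{4(1+\sqrt{T_0})}{\alpha}+4\le16(R+1)^2d\log\frac{T_0+3}{\alpha}.
$$
Remark 3.1 yields the claim with $C=64/c_0^2$ and $c=c_0/2$. $\blacksquare$
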